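\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\panel}[1]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}\small #1\end{minipage}}\end{center}}

\title{Submodular Stochastic Dynamic Programs: Optimal Approximation for Adaptive Question Selection and Sequencing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
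An online quiz can choose each question after seeing the earlier responses, and these responses also decide how long the customer stays. We study the general problem behind this situation. Single-use items have independent random outcomes, each outcome may move the customer forward through a constant number of states, and the utility is a monotone submodular function of the outcomes. We compute in polynomial time a policy of value at least $(1-1/e)\OPT-\epsilon M$. Here $\OPT$ is the value of the best fully adaptive policy, and $M$ is the largest such value over all initial states. In all our applications $M=\OPT$, and the ratio $1-1/e$ is best possible. We thus obtain optimal approximations for adaptive cascade submodular maximization with independent responses, and for submodular probing with limits on probes and successes. With $\epsilon$ extra capacity, we obtain the same ratio for correlated stochastic knapsack with a submodular objective in any fixed dimension. The extra capacity is necessary: without it, two dimensions already rule out every constant ratio unless $\mathrm{NP}=\mathrm{RP}$.
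\end{abstract}

\section{Introduction}

A retailer who runs an online quiz wants to learn as much as possible about a customer before she leaves. Tang and Yuan (2019) modeled this task as \emph{cascade submodular maximization}. The value of the answers is submodular, and each question may be answered, may be skipped, or may end the visit. They compute a fixed list of questions whose value is at least $(1-1/e-\epsilon)/4$ times that of the best fixed list, and they show that no efficient algorithm can beat $1-1/e$. A quiz shown one page at a time, however, can react to the responses. The natural benchmark is therefore the best adaptive policy.

The difficulty of this problem is shared by much of stochastic optimization: one random outcome determines both what an item is worth and how much more can be selected afterwards. If feasibility is given by a matroid and does not depend on the outcomes, the ratio $1-1/e-\epsilon$ is attainable against the adaptive optimum (Asadpour and Nazerzadeh 2016). If feasibility depends on the outcomes but the utility is additive, there are approximation schemes (Bhalgat et al.\ 2011, Fu et al.\ 2018). When submodularity and outcome-dependent feasibility occur together, the known algorithms lose further constant factors. We show that this loss is unnecessary in a model with the following features.

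\paragraph{Customer Behavior.} The customer is in one of $m$ observable states, such as levels of fatigue, and she never returns to a state she has left. Her response to a question and her next state may be correlated in any way. Their joint distribution may depend on her current state.

\paragraph{Question Versions.} A question may be available in several versions, for example with and without a ``Prefer Not to Answer'' (PNA) option. At most one version of each question can be shown.

\paragraph{Budget Constraints.} Each response may consume random amounts of a fixed number of resources, such as time or display slots. We handle these constraints by a reduction to the state model.

\subsection{Summary of Contributions}

Our main result (Theorem~\ref{thm:main}) is a randomized algorithm that returns a policy of value at least $(1-1/e)\OPT-\epsilon M$. Its running time is a function of $m$ and $\epsilon$ times a fixed polynomial in the input size. The number of possible responses to a question is unrestricted. The assumptions on the states and the form of the error term are those of the additive framework of Fu et al.\ (2018).

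Table~\ref{tab:results} lists three consequences, which are derived in Section~\ref{sec:ext}. Each of the earlier bounds in the table also covers cases that ours do not, as we explain in Section~\ref{sec:lit}. Theorem~\ref{thm:exact} shows that in the presence of two budgets, extra capacity makes the difference between the optimal ratio and no constant ratio at all.

\begin{table}[h]\centering\small
\caption{Approximation ratios against the optimal adaptive policy}\label{tab:results}
\begin{tabular}{|l|l|l|}\hline
Problem & Earlier bound & This paper\\\hline
Cascade, independent responses & $0.12$ (Tang and Yuan 2021) & $1-1/e-\epsilon$\\
Probing, two cardinality limits & $(1-1/e)/3$ (Adamczyk et al.\ 2016) & $1-1/e-\epsilon$\\
Correlated submodular knapsack & $0.1967$ (Yang et al.\ 2022) & $1-1/e-\epsilon$, capacity $(1+\epsilon)B$\\\hline
\end{tabular}
\end{table}

With additive utility, the past matters only through the current state and the set of unused items. With submodular utility, every earlier answer may change the value of every remaining question, and this dependence cannot be discretized into constantly many cases. We instead compress an optimal policy according to its own \emph{future behavior}. The result is a flowchart of constant size that contains no answers and no question names. The ways of filling a flowchart with questions form a polytope, and this polytope can be rounded with almost no loss. A single run of continuous greedy on it pays both for computational hardness and for all the adaptivity that the flowchart has forgotten. The factor $1-1/e$ is therefore lost only once.

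The dependence on $m$ and $\epsilon$ is an iterated tower of exponentials. The result determines what is possible in polynomial time, and we make no claim of practicality. All proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

\subsection{Cascade Models}
Kempe and Mahdian (2008) study cascades with additive utility, and Tang and Yuan (2019) treat submodular utility. Both discard continuations that are unlikely to be reached, an idea that we use several times. Tang and Yuan (2021) give a $0.12$-approximation for an adaptive version. Their model allows certain correlated priors, which ours does not. Ours allows a length limit and continuation probabilities that depend on the response, which theirs does not.

\subsection{Stochastic Knapsack and Stochastic Dynamic Programs}
Dean et al.\ (2008) initiated the study of approximation for adaptive stochastic knapsack. Bhalgat et al.\ (2011) introduced policies that act in constantly many blocks and obtained an approximation scheme with extra capacity. Li and Yuan (2013) extended this to correlated rewards by Poisson approximation. Fu et al.\ (2018) turned the method into a framework for dynamic programs with a constant number of non-decreasing states, and Segev and Singla (2021) improved the running time for several applications. Barak and Talgam-Cohen (2026) study policies with few adaptive decisions. All of this work is our starting point, and our batches are modeled on its blocks, but it does not cover general submodular objectives. Rohwedder and Zenklusen (2026) study submodular Markov decision processes through submodular orienteering. Our model differs in having few states and single-use items.

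\subsection{Stochastic Submodular Optimization}
Golovin and Krause (2011) and Asadpour and Nazerzadeh (2016) obtain the ratio $1-1/e$ under constraints that ignore the outcomes. Bradac et al.\ (2019) determine the adaptivity gap for general constraints of that kind. For outcome-dependent constraints, Adamczyk et al.\ (2016) obtain $(1-1/e)/(k+1)$ for $k$ arbitrary matroids on the probed and the successful elements. Fukunaga et al.\ (2019) and Parthasarathy (2020) give constant ratios for random costs. Yang et al.\ (2022) improve the ratio of Fukunaga et al.\ from $0.1106$ to $0.1967$, in pseudo-polynomial time and with one exact budget.

We use the continuous greedy algorithm of Calinescu et al.\ (2011), the Poisson comparison of Calinescu et al.\ (2007), color coding (Alon et al.\ 1995), and the convolution of a submodular with a modular function (Lov\'asz 1983). Our grouping of histories is a form of state aggregation (Whitt 1978). To our knowledge, the structural result (Lemma~\ref{lem:structure}) and the rounding that accompanies it (Lemma~\ref{lem:round}) are new.

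\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\subsubsection{Question Answering Process}
There are a set $\Omega$ of $n$ questions, states $1,\dots,m$, and a finite set $\mathcal A$ of \emph{actions}. Action $a$ is a way of asking question $q(a)$ in state $s(a)$. It has a finite set $\cO_a$ of \emph{outcomes}, with explicitly given probabilities $p_o>0$ that sum to one. The sets $\cO_a$ are disjoint, and $\cO$ is their union. For $o\in\cO_a$ we write $a(o)=a$ and $q(o)=q(a)$. Each outcome has a next state $s^+(o)\ge s(a(o))$.

\panel{The customer starts in state $1$. In state $s$, the policy either stops or performs an action $a$ such that $s(a)=s$ and $q(a)$ has not been asked. An outcome $o\in\cO_a$ is drawn with probability $p_o$, independently of the past. The policy observes $o$, and the state becomes $s^+(o)$.}

A state without actions represents a customer who has left.

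\subsubsection{Utility of the Outcomes}
\begin{assumption}
The utility $g:2^{\cO}\to\mathbb Q_{\ge0}$ is monotone and submodular, satisfies $g(\emptyset)=0$, and is given by a value oracle.
\end{assumption}
We write $g(o)$ for $g(\{o\})$. The assumption holds, for example, when $g$ is a monotone submodular function of the set of answered questions, or of the set of observed question--answer pairs.

\subsection{Problem Formulation}
Let $f(\pi)$ be the expected utility of the outcomes collected by a policy $\pi$.
\panel{\textbf{P1}\quad Maximize $f(\pi)$ over all adaptive policies $\pi$.}
Let $\OPT$ be the optimal value, and let $M$ be the largest optimal value over the $m$ choices of initial state. Thus $M=\OPT$ whenever a fresh customer is worth at least as much as a tired one.

An instance of maximum coverage with $b$ sets to choose is an instance of \textbf{P1} with one state and $b$ questions, each having one deterministic action for every set. The following is therefore a restatement of a theorem of Feige (1998).

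\begin{theorem}\label{thm:feige}
For every $\epsilon>0$, no randomized polynomial-time algorithm approximates \textbf{P1} within $1-1/e+\epsilon$, even for $m=1$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

From now on $0<\epsilon\le1/10$, and $O(\cdot)$ hides absolute constants only.

\section{Warming Up: Question Selection for a Given Flowchart}\label{sec:warm}

We first suppose that the shape of the policy is given and only the questions remain to be chosen. Fix a coloring $\chi$ of the questions, positive integers $L,T,N$, and positive numbers $\eta,\rho,\theta$ such that
\begin{equation}\label{eq:par}
\eta L\le\epsilon,\qquad \eta^2T\le5\epsilon,\qquad T\le N,\qquad N^3\rho\le\epsilon,\qquad N\theta\le\epsilon^2 .
\end{equation}
Put $\kappa=1+N^2\rho$.

\begin{definition}[Flowchart]\label{def:flow}
A flowchart is a rooted tree with at most $N$ nodes. Each internal node $v$ has a state $s(v)$, which is $1$ at the root, and is a \emph{coin}, a \emph{slot}, or a \emph{batch}. Each slot has a color. Each non-root node $c$ has a probability $\alpha_c>0$, and these sum to one over the children $\ch(v)$ of every internal node. Some children of batches are \emph{marked}.

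We identify a leaf $\sigma$ with its path from the root and put $P(\sigma)=\prod_{c\in\sigma}\alpha_c$. The path \emph{passes} a batch if it leaves that batch through a marked child. We require of every $\sigma$ that $P(\sigma)\ge1/N$, that its slots have distinct colors, that it has at most $T$ batches, and that it passes all but at most $L$ of them.
\end{definition}

A coin asks nothing, and a slot asks at most one question. A batch goes through a list of questions until a rare outcome interrupts it.

\subsection{Algorithm Design}
We describe a randomized filling of the flowchart by nonnegative variables. The variable $x_{v,a}$ is the probability that node $v$ holds action $a$. For $c\in\ch(v)$, the variable $z_{c,o}$ is the probability of moving from $v$ to $c$ because of outcome $o$, and $z_{c,\perp}$ is the probability of moving to $c$ without such an outcome. For a batch $v$, the variable $y_{v,o}$ is the probability that $o$ occurs and does not interrupt. We abbreviate
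\[
r_{v,o}=p_o\,x_{v,a(o)}-y_{v,o},\qquad r_v=\sum_{o\in\cO}r_{v,o}.
\]

\panel{\textbf{P2}\quad Find $(x,y,z)\ge0$ such that
\begin{align*}
&\textstyle z_{c,\perp}+\sum_{o}z_{c,o}=\alpha_c && \text{for all non-root }c,\tag{C1}\\
&\textstyle \sum_{c\in\ch(v)}z_{c,o}=p_o\,x_{v,a(o)} && \text{for all coins and slots $v$, all }o,\tag{C2}\\
&\textstyle \sum_{c\in\ch(v)}z_{c,o}\le r_{v,o} && \text{for all batches $v$, all }o,\tag{C3}\\
&\textstyle r_v\le2\eta,\quad r_v\le4\eta^2+\sum_{c\in\ch(v)}\sum_o z_{c,o} && \text{for all batches }v,\tag{C4}\\
&\textstyle \sum_{o:\,q(o)=q}(1+g(o))\,r_{v,o}\le\rho && \text{for all batches $v$, all }q,\tag{C5}\\
&\textstyle \sum_{\text{batches }v\in\sigma}\ \sum_{a:\,q(a)=q}x_{v,a}\le\kappa && \text{for all $\sigma$, all }q.\tag{C6}
\end{align*}
The following variables are fixed to zero:
\begin{itemize}
\item $x_{v,a}$, if $s(a)\ne s(v)$, or $v$ is a coin, or $v$ is a slot whose color is not $\chi(q(a))$;
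\item $y_{v,o}$, if $s^+(o)\ne s(v)$;
\item $z_{c,o}$ for $o\in\cO$, if $c$ is marked, or $c$ is internal and $s(c)\ne s^+(o)$;
\item $z_{c,\perp}$, if $c$ is internal and its state differs from that of its parent.
\end{itemize}}

Given a feasible solution, (C6) lets us choose intervals $I_{v,a}\subseteq[0,\kappa)$ of length $x_{v,a}$ for all batches $v$, so that the intervals of one question are disjoint along every path. It suffices to stack them, starting from the root.

\panel{\textbf{Algorithm 1: Running a Flowchart}
\begin{enumerate}
\item Independently for every slot $v$ in the tree, draw at most one action, choosing $a$ with probability $x_{v,a}$. The questions of the drawn actions are \emph{reserved}.
\item For every question $q$, draw an independent uniform $U_q\in[0,\kappa)$. The list of batch $v$ consists of the actions $a$, in a fixed order, such that $q(a)$ is not reserved and $U_{q(a)}\in I_{v,a}$.
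\item Walk down from the root, and stop upon reaching a leaf.
\begin{enumerate}
\item At a slot $v$ holding $a$, perform $a$. On outcome $o$, move to child $c$ with probability $z_{c,o}/(p_ox_{v,a})$.
\item At a batch $v$, perform the listed actions in order. On outcome $o$ of action $a$, continue with probability $y_{v,o}/(p_ox_{v,a})$. Otherwise the batch is \emph{interrupted}: move to child $c$ with (unconditional) probability $z_{c,o}/(p_ox_{v,a})$, and stop with the remaining probability.
\item At a coin, at an empty slot, or at the end of an uninterrupted list, move to child $c$ with probability proportional to $z_{c,\perp}$.
\end{enumerate}
\end{enumerate}}

This is a valid policy. The variables fixed to zero ensure that the customer is in state $s(v)$ at node $v$. Colors separate slots from slots, reservation separates slots from batches, and the intervals separate batches from batches, so no question is asked twice.

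\subsection{Performance Analysis}
Reservation deletes a few questions from the batches, so we need an objective that relies little on any one uninterrupting outcome. Give each outcome $o$ a duplicate $\bar o$, and for $\cX,\cY\subseteq\cO$ define
\[
g_\theta(\cX\cup\bar\cY)=\min_{\cZ\subseteq\cY}\big\{g(\cX\cup\cZ)+\theta\,|\cY\setminus\cZ|\big\}.
\]
For a nonnegative vector $u$ indexed by $\cO\cup\bar\cO$, let $\cR(u)$ contain each $i$ independently with probability $1-e^{-u(i)}$, and let $G(u)=\E\,g_\theta(\cR(u))$. We record some standard properties.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $g_\theta$ is monotone, submodular, and computable in polynomial time. It satisfies $g_\theta(\cX\cup\bar\cY)\le g(\cX\cup\cY)$. The marginal value of $o$ is at most $g(o)$, and that of $\bar o$ is at most $\min\{\theta,g(o)\}$.
\item[(b)] $\partial_iG(u)=\E[g_\theta(\cR(u)\cup\{i\})-g_\theta(\cR(u))]$, and $G(u+u')\ge G(u)+e^{-\|u'\|_1}\langle\nabla G(u),u'\rangle$ for $u'\ge0$.
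\item[(c)] $G(u/\kappa)\ge G(u)/\kappa$.
\item[(d)] If $\cZ_1,\cZ_2,\dots$ are finitely many independent random sets of size at most one and $u(i)=\sum_j\Pr[i\in\cZ_j]$, then $\E\,g_\theta(\bigcup_j\cZ_j)\ge G(u)$.
\end{enumerate}
\end{lemma}

The \emph{intensity} of a solution of \textbf{P2} is the family $u=(u_\sigma)_\sigma$ given by
\[
u_\sigma(o)=\sum_{c\in\sigma}\frac{z_{c,o}}{\alpha_c},\qquad u_\sigma(\bar o)=\sum_{v\text{ passed by }\sigma}y_{v,o}.
\]
It is a linear function of the solution. For any nonnegative family $u$, let $F(u)=\sum_\sigma P(\sigma)\,G(u_\sigma)$.

\begin{lemma}\label{lem:round}
For every feasible solution of \textbf{P2} with intensity $u$, Algorithm 1 has expected utility at least $(1-O(\epsilon))F(u)-O(\epsilon)$.
\end{lemma}

\section{Question Selection and Sequencing for the General Problem}

We now show that a constant number of flowcharts suffices for every instance.

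\subsection{Algorithm Design}
Given $\delta\in(0,1]$ and $\eta>0$, put
\[
K=2m+2/\delta+1,\qquad L=\lceil K/\epsilon\rceil,\qquad T=\lceil4L/\eta\rceil,\qquad C=\lceil T^2/\epsilon\rceil .
\]
Define finite families $\mathbb F_0,\dots,\mathbb F_{2T}$ of trees as follows. The family $\mathbb F_0$ contains only the one-leaf tree. Let $D_k=\lceil4T|\mathbb F_{k-1}|/\epsilon\rceil$. The family $\mathbb F_k$ contains the one-leaf tree and all trees of the following form. The root is labeled by a kind, a state, and, if it is a slot, one of $C$ colors. Its children are distinct pairs in $\{\text{marked},\text{unmarked}\}\times\mathbb F_{k-1}$, and their probabilities are positive multiples of $1/D_k$ that sum to one.

Let $N$ be the largest of $T$, $\prod_kD_k$, and the numbers of nodes of the trees in $\mathbb F_{2T}$. Let $\rho=\epsilon/N^3$.

For a given $\delta$ we use $\lceil2K^2/\epsilon\rceil$ values of $\eta$. The first is $\epsilon/L$, and each further value is the $\rho$ of the previous one. Let $\theta$ be the minimum of $\epsilon^2/N$ over these values, so that $\theta$ depends only on $\delta$. We use $\lceil1/\epsilon\rceil$ values of $\delta$. The first is $1$, and each further value is the $\theta$ of the previous one. This gives a finite list of \emph{settings}, which depends only on $m$ and $\epsilon$. Every setting satisfies \eqref{eq:par}, as well as $\rho<\eta$ and $\theta<\delta$.

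Let $\gamma=\max_a\sum_{o\in\cO_a}p_og(o)$. Then $\gamma\le M\le n\gamma$, and we may assume $\gamma>0$.

\panel{\textbf{Algorithm 2: Adaptive Question Selection and Sequencing}
\begin{enumerate}
\item For each $i=0,\dots,\lceil\log_2n\rceil$ and each setting, use the utility $g/(2^i\gamma)$ and color the questions independently and uniformly with $C$ colors. For each flowchart in $\mathbb F_{2T}$ for which \textbf{P2} is feasible, do the following.
\begin{enumerate}
\item Set $u=0$ and $J=\lceil(N+2n)/\epsilon\rceil$.
\item Repeat $J$ times: estimate $\nabla F(u)$ by sampling, find by linear programming a solution of \textbf{P2} whose intensity $u'$ has the largest inner product with the estimate, and set $u\leftarrow u+u'/J$.
\item Take as a candidate the policy that runs Algorithm 1 on the average of the $J$ solutions.
\end{enumerate}
\item Estimate the value of every candidate by simulation, and return the best one.
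\end{enumerate}}

\subsection{Performance Analysis}
The next lemma is the core of the paper. It gives one feasible direction that makes progress towards the \emph{adaptive} optimum from every point.

\begin{lemma}\label{lem:structure}
Suppose $M\le1$. There is a setting with the following property. For each coloring $\chi$ there are a flowchart in $\mathbb F_{2T}$, a feasible solution of \textbf{P2} with intensity $u^*$, and a number $V_\chi\in[0,1]$ such that
\begin{enumerate}
\item[(i)] $\E_\chi V_\chi\ge\OPT-O(\epsilon)$ for a uniformly random coloring, and
\item[(ii)] $\langle\nabla F(u),u^*\rangle\ge V_\chi-F(u)-O(\epsilon)$ for all $u\ge0$.
\end{enumerate}
\end{lemma}

Property (ii) is what continuous greedy requires.

\begin{lemma}\label{lem:greedy}
For the flowchart of Lemma~\ref{lem:structure}, polynomially many samples suffice for step 1(b) to end with $F(u)\ge(1-1/e)V_\chi-O(\epsilon)$, with probability at least $1-\epsilon$.
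\end{lemma}

Lemmas~\ref{lem:round}, \ref{lem:structure} and \ref{lem:greedy} give our main theorem.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given an instance of \textbf{P1} and $\epsilon>0$, returns a policy $\pi$ with
\[
\E f(\pi)\ \ge\ (1-1/e)\,\OPT-\epsilon M .
\]
Its running time is a function of $m$ and $\epsilon$ times a fixed polynomial in the input size. The policy follows a flowchart whose size depends only on $m$ and $\epsilon$.
\end{theorem}

When $M=\OPT$ the ratio is $1-1/e-\epsilon$, which is optimal by Theorem~\ref{thm:feige}.

\section{Extensions}\label{sec:ext}

\subsection{Extension 1: Random Costs and Several Budgets}
In the \emph{budgeted problem} there are no states, and any action of an unasked question may be performed. There are $d$ resources with positive budgets $B=(B_1,\dots,B_d)$. Each outcome has a nonnegative cost in every resource, given in binary, and some outcomes are \emph{exits}. An outcome that takes the total cost of some resource above its budget is not collected and ends the session. Every other outcome is collected, and ends the session if it is an exit. Let $\OPT(B)$ be the adaptive optimum.

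\begin{theorem}\label{thm:budget}
Fix positive integers $d,\Gamma$ and $\epsilon>0$. A randomized polynomial-time algorithm returns a policy whose expected utility under the budgets $(1+\epsilon)B$ is at least $(1-1/e-\epsilon)\OPT(B)$. The budget of resource $i$ need not be enlarged if all its costs are at most $(\epsilon/8)^3B_i/d$, or if $B_i$ is an integer and all its costs lie in $\{0,1,\dots,\Gamma\}$.
\end{theorem}

\begin{corollary}\label{cor:apps}
Each of the following problems has a polynomial-time $(1-1/e-\epsilon)$-approximation against the optimal adaptive policy.
\begin{enumerate}
\item[(a)] Adaptive quiz design in the cascade model of Tang and Yuan (2019), with any length limit $b$ obeyed exactly. The PNA option may be a decision for each question, and the utility may depend on the contents of independent answers.
\item[(b)] Monotone submodular stochastic probing with at most $b$ probes and at most $k$ successes, with both limits obeyed exactly.
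\item[(c)] Correlated stochastic knapsack with a monotone lattice-submodular objective and at most one item from each class of a partition (Yang et al.\ 2022), with capacity $(1+\epsilon)B$.
\end{enumerate}
\end{corollary}

\subsection{Extension 2: Exact Budgets}
For deterministic knapsack constraints in fixed dimension, extra capacity can usually be avoided by enumeration. With random costs it cannot.

\begin{theorem}\label{thm:exact}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time policy achieves a constant fraction of $\OPT(B)$ under the budgets $B$, even for $d=2$ and additive $g$.
\end{theorem}

The proof encodes a coverage problem on the chains of a series-parallel order, using several actions per question. Its recursion is in the spirit of the lower bound of Halperin and Krauthgamer (2003) for group Steiner trees.

\section{Conclusion}
When outcomes are independent and the customer moves forward through a constant number of states, outcome-dependent feasibility does not lower the approximation threshold of submodular maximization, even against fully adaptive policies. Three questions remain open here: whether the dependence on $\epsilon$ can be made practical, whether states may be revisited, and what the best ratio is for a single exact budget with arbitrary random costs.

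\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Adamczyk, M., M. Sviridenko, J. Ward. 2016. Submodular stochastic probing on matroids. \emph{Math. Oper. Res.} 41(3).
\item Alon, N., R. Yuster, U. Zwick. 1995. Color-coding. \emph{J. ACM} 42(4).
\item Asadpour, A., H. Nazerzadeh. 2016. Maximizing stochastic monotone submodular functions. \emph{Management Sci.} 62(8).
\item Barak, Z., I. Talgam-Cohen. 2026. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.
\item Bhalgat, A., A. Goel, S. Khanna. 2011. Improved approximation results for stochastic knapsack problems. \emph{SODA}.
\item Bradac, D., S. Singla, G. Zuzic. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. \emph{APPROX/RANDOM}.
\item Calinescu, G., C. Chekuri, M. P\'al, J. Vondr\'ak. 2007. Maximizing a submodular set function subject to a matroid constraint. \emph{IPCO}.
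\item Calinescu, G., C. Chekuri, M. P\'al, J. Vondr\'ak. 2011. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.} 40(6).
\item Dean, B. C., M. X. Goemans, J. Vondr\'ak. 2008. Approximating the stochastic knapsack problem: The benefit of adaptivity. \emph{Math. Oper. Res.} 33(4).
\item Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45(4).
\item Feige, U., L. Lov\'asz, P. Tetali. 2004. Approximating min sum set cover. \emph{Algorithmica} 40(4).
\item Fu, H., J. Li, P. Xu. 2018. A PTAS for a class of stochastic dynamic programs. \emph{ICALP}.
\item Fukunaga, T., T. Konishi, S. Fujita, K. Kawarabayashi. 2019. Stochastic submodular maximization with performance-dependent item costs. \emph{AAAI}.
\item Golovin, D., A. Krause. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{J. Artif. Intell. Res.} 42.
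\item Gr\"otschel, M., L. Lov\'asz, A. Schrijver. 1981. The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica} 1(2).
\item Halperin, E., R. Krauthgamer. 2003. Polylogarithmic inapproximability. \emph{STOC}.
\item Kempe, D., M. Mahdian. 2008. A cascade model for externalities in sponsored search. \emph{WINE}.
\item Li, J., W. Yuan. 2013. Stochastic combinatorial optimization via Poisson approximation. \emph{STOC}.
\item Lov\'asz, L. 1983. Submodular functions and convexity. \emph{Mathematical Programming: The State of the Art}. Springer.
\item Parthasarathy, S. 2020. Adaptive submodular maximization under stochastic item costs. \emph{COLT}.
\item Rohwedder, L., R. Zenklusen. 2026. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.
\item Segev, D., S. Singla. 2021. Efficient approximation schemes for stochastic probing and prophet problems. \emph{EC}.
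\item Tang, S., J. Yuan. 2019. Cascade submodular maximization: Question selection and sequencing in online personality quiz. arXiv:1901.07708.
\item Tang, S., J. Yuan. 2021. Adaptive cascade submodular maximization. \emph{AAMAS}.
\item Whitt, W. 1978. Approximations of dynamic programs, I. \emph{Math. Oper. Res.} 3(3).
\item Yang, S., S. Khuller, S. Choudhary, S. Mitra, K. Mahadik. 2022. Correlated stochastic knapsack with a submodular objective. arXiv:2207.01551.
\end{list}}

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:basic}}
(a) Let $\cZ_1$ and $\cZ_2$ be minimizers for two arguments of $g_\theta$. Using $\cZ_1\cup\cZ_2$ for the union of the arguments and $\cZ_1\cap\cZ_2$ for their intersection proves submodularity, because $g$ is monotone and submodular and $|\cY|-|\cZ|$ is modular. Intersecting a minimizer with a smaller $\cY$ proves monotonicity. Evaluating $g_\theta$ is a submodular minimization, which takes polynomial time (Gr\"otschel et al.\ 1981). The choice $\cZ=\cY$ gives the inequality, and marginal values are bounded by singleton values.

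(b) The set $\cR(u+u')$ is distributed as the union of $\cR(u)$ and the support of an independent Poisson sample with intensity $u'$. That sample consists of the single point $i$ with probability $u'(i)e^{-\|u'\|_1}$. This gives the derivative and, by monotonicity, the inequality.

(c) By (b) and submodularity, $t\mapsto G(tu)$ has a non-increasing derivative. Also $G(0)=0$.

(d) Let $u_j(i)=\Pr[i\in\cZ_j]$, and replace the sets $\cZ_j$ one at a time by independent copies of $\cR(u_j)$. Given all other sets, $\cZ_j$ adds in expectation exactly the sum over $i$ of $u_j(i)$ times the marginal value of $i$. The set $\cR(u_j)$ adds at most this much. After all replacements the union is distributed as $\cR(u)$. \qed

\subsection*{Proof of Lemma~\ref{lem:round}}
Draw all randomness in advance: the slot actions, the $U_q$, the moves of step 3(c), and, for every pair $(v,a)$, the outcome and the decision that follows it.

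\paragraph{An ideal experiment.} Fix a leaf $\sigma$. Independently for each non-root $c\in\sigma$, draw $o_c\in\cO\cup\{\perp\}$ with probabilities $z_{c,\cdot}/\alpha_c$. For the slots outside $\sigma$, independently draw actions as in Algorithm 1. Call all this data a \emph{transcript} $\tau$, and let $P_\sigma(\tau)$ be its probability. The transcript determines the actions of all slots, and hence the reserved questions. Let $\cX$ be the set of the $o_c\ne\perp$.

Independently of $\tau$, form $\cY$ by letting each question independently contribute at most one of its outcomes, namely $o$ with probability $u_\sigma(\bar o)/\kappa$. This is possible by (C3) and (C6). By Lemma~\ref{lem:basic}(c) and (d),
\begin{equation}\label{eq:W}
W_\sigma:=\E\,g_\theta(\cX\cup\bar\cY)\ \ge\ G(u_\sigma)/\kappa .
\end{equation}

A child $c\in\sigma$ of a batch \emph{clashes} if $o_c\neq\perp$ and $q(o_c)$ is reserved or equals $q(o_{c'})$ for another $c'\in\sigma$. Given everything except $o_c$, at most $N$ questions cause a clash. Since $\alpha_c\ge1/N$, constraints (C3) and (C5) show that the conditional expectation of $(1+g(o_c))\mathbf 1[c\text{ clashes}]$ is at most $N^2\rho$. Moreover, $g_\theta(\cX\cup\bar\cY)$ is at most $g(o_c)$ plus the value obtained without the draw at $c$. Summing over $c$ gives
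\begin{equation}\label{eq:clash}
\E\big[\mathbf 1[\text{some }c\text{ clashes}]\;g_\theta(\cX\cup\bar\cY)\big]\le N^3\rho\,(1+W_\sigma)\le\epsilon(1+W_\sigma).
\end{equation}

\paragraph{The policy imitates the experiment.} For a transcript $\tau$ without a clash, let $H(\sigma,\tau)$ be the intersection of the following independent events of the real process.
\begin{enumerate}
\item The slots outside $\sigma$ draw their actions as in $\tau$. Each coin or slot on $\sigma$ moves to its child $c\in\sigma$ with outcome $o_c$, where $\perp$ means that it holds no action. The probability of the latter is $z_{c,o_c}$, by (C1) and (C2).
\item For each batch $v\in\sigma$ whose child $c\in\sigma$ has $o_c\ne\perp$, the action $a(o_c)$ is listed at $v$, has outcome $o_c$, and sends the walk to $c$. The probability is $z_{c,o_c}/\kappa$.
\item For each other batch $v\in\sigma$, the move of step 3(c) selects its child $c\in\sigma$. By (C1) and (C4), $\sum_{c'\in\ch(v)}z_{c',\perp}\le1-r_v+4\eta^2$. So the probability is at least $z_{c,\perp}\exp(r_v-4\eta^2)$.
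\item No \emph{free} question is listed at a batch on $\sigma$ with an interrupting decision. Here a question is free if it is neither reserved nor used in item 2.
\end{enumerate}
To bound the last event, let $R_q$ be the sum of $r_{v,o}$ over the batches $v\in\sigma$ and the outcomes $o$ of $q$. Then $R_q\le N\rho\le1/2$ by (C5), so the event has probability at least
\[
\prod_q(1-R_q)\ \ge\ \exp\Big(-\sum_q(R_q+R_q^2)\Big)\ \ge\ \exp\Big(-N^2\rho-\sum_{\text{batches }v\in\sigma}r_v\Big).
\]
The terms $r_v$ cancel for the batches in item 3. The batches in item 2 are not passed, so there are at most $L$ of them, and each has $r_v\le2\eta$. By \eqref{eq:par},
\begin{equation}\label{eq:like}
\Pr[H(\sigma,\tau)]\ge P(\sigma)P_\sigma(\tau)\,\kappa^{-N}\exp(-4\eta^2T-2\eta L-N^2\rho)\ge e^{-24\epsilon}P(\sigma)P_\sigma(\tau).
\end{equation}

On $H(\sigma,\tau)$ the policy follows $\sigma$, realizes $\tau$, and collects $\cX$. In particular, these events are disjoint. Given $H(\sigma,\tau)$, the free questions remain independent. Each yields at most one outcome at the passed batches, and yields $o$ there with probability at least $u_\sigma(\bar o)/\kappa$. At most $N$ questions are not free. So we can couple the collected set to contain $\cX$ and all but at most $N$ elements of $\cY$. By Lemma~\ref{lem:basic}(a), its conditional expected utility is at least $\E_{\cY}\,g_\theta(\cX\cup\bar\cY)-N\theta$.

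Summing over $\sigma$ and $\tau$, and using \eqref{eq:W}--\eqref{eq:like}, the expected utility is at least
\[
e^{-24\epsilon}\big((1-\epsilon)F(u)/\kappa-\epsilon\big)-N\theta .
\]
Since $\kappa\le1+\epsilon$ and $N\theta\le\epsilon$, the lemma follows. \qed

\subsection*{Proof of Lemma~\ref{lem:structure}}
Fix a deterministic optimal policy $\pi^*$. Steps 1--3 cut its run into a bounded number of stages. Step 4 compresses the stages into a flowchart, and Steps 5--7 verify the claims.

\paragraph{Step 1: Loads.} A \emph{step} is a history at which $\pi^*$ performs an action. The \emph{gain} of an outcome at a step is its marginal value with respect to the outcomes in the history. Given $\delta$, an outcome is \emph{special} at a step if it changes the state or has gain greater than $\delta$. Otherwise it is \emph{ordinary}. The \emph{load} of the step is
\[
\lambda=\sum_{o\text{ special}}p_o\,(1+g(o))+\sum_{o\text{ ordinary}}p_o\,\mathrm{gain}(o).
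\]
It bounds both the probability of a special outcome and the expected gain.

The continuation of $\pi^*$ from any history is a policy for some initial state. Since $M\le1$, we have the following restart property.
\begin{quote}
(R) Given any history, the set of future outcomes has expected $g$-value at most $1$. Hence the expected future gain is at most $1$.
\end{quote}
So the expected number of future special outcomes is at most $k=m-1+1/\delta$. Apply (R) at the given history and again after each special outcome. Each time, the next special outcome $o$ contributes at most $1$ in expectation to $\sum g(o)$. The expected sum of $g(o)$ over future special outcomes is thus at most $k+1$. Consequently, from any history, the expected sum of all future loads and gains is at most $2k+3=K$.

\paragraph{Step 2: Choice of the setting.} The intervals $(\theta,\delta]$ belonging to the $\lceil1/\epsilon\rceil$ values of $\delta$ are disjoint. Choose $\delta$ so that
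\begin{equation}\label{eq:gap1}
\text{the gains that lie in $(\theta,\delta]$ have expected sum at most $\epsilon$.}
\end{equation}

For each step $j$ of the run that has a special outcome, draw an independent \emph{shadow}. It starts at step $j$ and follows $\pi^*$, with every outcome conditioned on being ordinary. It ends when $\pi^*$ stops or no ordinary outcome exists. Let $d_j(q)$ be the total load of the shadow steps that precede the one asking $q$, and let $d_j(q)=\infty$ if the shadow never asks $q$.

Call a step of the run, with question $q$, \emph{critical} for $\eta$ if its load lies in $(\rho,\eta]$, or if $d_j(q)\in(\rho,\eta]$ for an earlier step $j$ with a special outcome. The intervals $(\rho,\eta]$ are disjoint. So the number of values of $\eta$ for which a step is critical is at most one plus the number of earlier special outcomes. By Step 1, the expected load of critical steps, summed over all values of $\eta$, is at most $K+K^2\le2K^2$. Choose $\eta$ so that
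\begin{equation}\label{eq:gap2}
\text{the critical steps have expected total load at most $\epsilon$.}
\end{equation}
This fixes the setting, independently of the coloring.

\paragraph{Step 3: Stages.} A step is \emph{heavy} if its load exceeds $\eta$. We generate the run in stages, each consisting of two moves.

\emph{Planning move.} If the next step is heavy, that step alone is the \emph{heavy plan}. Otherwise follow $\pi^*$, drawing every outcome conditioned on being ordinary. Continue until $\pi^*$ stops, or the next step is heavy, or the loads and gains of the planned steps sum to at least $\eta$. These steps and outcomes form a \emph{light plan}. Its total load is at most $2\eta$, and its total gain is at most $\eta+\delta$.

\emph{Execution move.} A heavy plan is executed by drawing its outcome. A light plan is executed step by step. At each step, each special outcome $o$ occurs with probability $p_o$ and \emph{aborts} the stage. With the remaining probability, the planned outcome occurs.

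Let $h_i$ be the probability of a special outcome at the $i$th planned step. The probability that a light plan has outcomes $o_1,\dots,o_\ell$ and is not aborted is $\prod_ip_{o_i}$. The probability that it has these outcomes and is aborted at step $j$ by $o$ is
\[
\Big(\prod_{i<j}p_{o_i}\Big)\;p_o\;\prod_{i\ge j}\frac{p_{o_i}}{1-h_i}.
\]
Thus the executed steps form a run of $\pi^*$, and the part of an aborted plan from step $j$ onward is an initial segment of an independent shadow.

When a plan is aborted at step $j$, we \emph{block} the question of each later planned step $i$ for which $\lambda_j+\dots+\lambda_{i-1}>\rho$. This sum is less than $\eta$. A planned step, heavy or not, is \emph{void} if its load lies in $(\rho,\eta]$ or its question was blocked in an earlier stage. Executed void steps are critical, and whether a step is void is determined before its outcome is drawn. By \eqref{eq:gap2}, executed void steps have expected total gain at most $\epsilon$, and the probability that one of them has a special outcome is at most $\epsilon$.

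Between stages, we halt the process if one of the following holds.
\begin{enumerate}
\item[(H1)] A void step has had a special outcome.
\item[(H2)] There have been $L$ special outcomes.
\item[(H3)] There have been $T$ stages.
\item[(H4)] The next step is heavy, and its question has the same color as that of an earlier heavy step.
\end{enumerate}
Rule (H1) applies with probability at most $\epsilon$, and (H2) with probability at most $K/L\le\epsilon$. Suppose that (H3) applies, (H2) does not, and $\pi^*$ has not stopped. Every stage that was not aborted either has loads and gains summing to at least $\eta$, or is followed by a heavy step. The loads and gains of the whole run then sum to at least $\eta(T-L)/2\ge L$, which has probability at most $\epsilon$. Finally, the unhalted run does not depend on the coloring, and its steps have distinct questions. So (H4) applies within the first $T$ stages with probability at most $T^2/C\le\epsilon$, on average over $\chi$.

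\paragraph{Step 4: The flowchart.} Fix $\chi$. A \emph{position} is the entire past of the process, including all plans, after some number of moves. It is \emph{terminal} if it lies between stages and $\pi^*$ stops or a halting rule applies. Every other position is labeled by its current state and a kind. It is a coin before a planning move. It is a slot if it holds a heavy plan, and then it has the color of that question. It is a batch if it holds a light plan. A move is \emph{marked} if it executes a light plan without an abort.

By backward induction, we give each position reached after $2T-k$ moves a \emph{type} in $\mathbb F_k$. A terminal position has the one-leaf type. At any other position, group the possible moves by their mark and by the type of the resulting position. Round the probability $\alpha$ of each group down to a multiple $\alpha'$ of $1/D_k$. Whenever a move of that group occurs, \emph{divert} it with probability $1-\alpha'/\alpha$. A diverted move keeps its result but loses its mark, and the process halts.

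Diverted moves are counted in the group (unmarked, leaf). All group probabilities are now multiples of $1/D_k$. The type of the position is the tree whose root carries its label and whose children are the groups of positive probability. At each position the probability of a diversion is at most $2|\mathbb F_{k-1}|/D_k\le\epsilon/(2T)$. Hence it is at most $\epsilon$ in total.

Our flowchart is the type of the initial position. The process walks down this tree. At node $v$, \emph{whatever the past}, it moves to child $c$ with probability exactly $\alpha_c$. It therefore ends at $\sigma$ with probability $P(\sigma)$, and
\begin{equation}\label{eq:markov}
\E[Z\mid\text{end at }\sigma]=\E[Z\mid\text{reach }v]
\end{equation}
for every $v\in\sigma$ and every random variable $Z$ that is determined upon arrival at $v$. Every path has positive probability. So (H2)--(H4) and the definition of $N$ give all requirements of Definition~\ref{def:flow}.

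\paragraph{Step 5: A feasible solution.} The \emph{record} of a move is the outcome $o$ if the move executes a non-void heavy step with outcome $o$, or if it is aborted by $o$ at a non-void step. In all other cases the record is $\perp$. Conditionally on reaching $v$, define
\begin{align*}
x_{v,a}&=\Pr[\text{the plan at $v$ has a non-void step with action }a],\\
y_{v,o}&=p_o\Pr[\text{the plan at $v$ has a non-void step with action $a(o)$ at which $o$ is ordinary}],\\
z_{c,o}&=\Pr[\text{the process moves to $c$ with record }o]\qquad(c\in\ch(v),\ o\in\cO\cup\{\perp\}).
\end{align*}
At coins, $x=0$. The variables that must be zero are zero. In particular, a move with record $\perp$ changes the state only through a special outcome of a void step, and it then leads to a leaf by (H1). Constraints (C1) and (C2) are immediate.

At a batch, $r_{v,o}$ equals $p_o$ times the probability that the plan has a non-void step with action $a(o)$ at which $o$ is special. Given the plan, each of its steps is executed with probability at least $1-2\eta$. Hence
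\[
(1-2\eta)\,r_{v,o}\le\sum_{c\in\ch(v)}z_{c,o}\le r_{v,o},\qquad r_v\le2\eta,
\]
which gives (C3) and (C4). A plan contains each question at most once, and a non-void step of a light plan has load at most $\rho$. This gives (C5).

For (C6), let $Z_q$ be the number of light plans in which $q$ is asked at a non-void step, counting only plans held at batches on the walk. By \eqref{eq:markov}, the left side of (C6) equals $\E[Z_q\mid\sigma]$. Consider any such plan other than the last, and let $i$ be its step that asks $q$. This step was not executed, since $\pi^*$ never repeats a question. Nor was $q$ blocked. So the plan was aborted at a step $j<i$ with $\lambda_j+\dots+\lambda_{i-1}\le\rho$. Given the plan, such an abort has probability at most $\rho$. It follows that $\E\max\{Z_q-1,0\}\le T\rho$, and so
\[
\E[Z_q\mid\sigma]\le1+T\rho/P(\sigma)\le\kappa .
\]
Let $u^*$ be the intensity of this solution.

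\paragraph{Step 6: Proof of (i).} Let $\cJ$ consist of all records other than $\perp$, together with the duplicates $\bar o$ of the outcomes of non-void steps executed in marked moves. Put $V_\chi=\E\,g_\theta(\cJ)$. Then $V_\chi\le\OPT\le1$.

By submodularity, any subset of the outcomes of a run has $g$-value at least the sum of its gains. Therefore
\[
g_\theta(\cJ)\ \ge\ \sum_{o\in\cJ\cap\cO}\mathrm{gain}(o)+\sum_{\bar o\in\cJ\cap\bar\cO}\min\{\mathrm{gain}(o),\theta\}.
\]
The gains of the unhalted run have expected sum $\OPT$. A gain that is not fully counted on the right belongs to one of four classes.
\begin{enumerate}
\item \emph{Gains after halting.} On average over $\chi$, the process is cut short with probability at most $5\epsilon$. The expected remaining gain is then at most $3$. Indeed, a stage that has already been planned contributes at most $\max\{1,3\eta+\delta\}\le2$, and later stages contribute at most $1$ by (R).
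\item \emph{Gains of void steps.} Their expected sum is at most $\epsilon$.
\item \emph{Gains in $(\theta,\delta]$.} Their expected sum is at most $\epsilon$ by \eqref{eq:gap1}.
\item \emph{Gains of ordinary outcomes in light stages whose execution move is unmarked.} Given the plan, this move is unmarked with probability at most $2\eta+\epsilon\le3\epsilon$. The whole planned gain is realized with probability at least $1-2\eta\ge1/2$, so the planned gains of all light stages have expected sum at most $2$. This class contributes at most $6\epsilon$.
\end{enumerate}
Thus $\E_\chi V_\chi\ge\OPT-23\epsilon$.

\paragraph{Step 7: Proof of (ii).} Fix $u\ge0$ and a leaf $\sigma$, and let $w=\nabla G(u_\sigma)$. By Lemma~\ref{lem:basic}, $w\ge0$ and $w(\bar o)\le\theta$. Adding an independent copy of $\cR(u_\sigma)$ to $\cJ$ and using monotonicity and submodularity gives
\begin{equation}\label{eq:sub}
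g_\theta(\cJ)\le G(u_\sigma)+\sum_{i\in\cJ}w(i).
\end{equation}
By \eqref{eq:markov}, given $\sigma$, the move to $c\in\sigma$ has record $o$ with probability $z_{c,o}/\alpha_c$. So the records contribute exactly $\sum_ow(o)u^*_\sigma(o)$ to the conditional expectation of the sum in \eqref{eq:sub}.

The duplicates need more care, because conditioning on $\sigma$ biases the planned outcomes. The path $\sigma$ determines the set of stage numbers at which it passes a batch. In the unconditioned process, consider the non-void steps $j$ of light plans in the stages with these numbers, in the order in which they are generated. Let $o_j$ be the planned outcome, let $\xi_j=w(\bar o_j)/\theta\in[0,1]$, and let $\mu_j$ be the mean of $\xi_j$ given the past. The conditional mean of $e^{\epsilon\xi_j}$ is at most $\exp((e^\epsilon-1)\mu_j)$, so
\[
\E\exp\Big(\epsilon\sum_j\xi_j-(e^\epsilon-1)\sum_j\mu_j\Big)\le1 .
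\]
Given $\sigma$, this expectation is at most $1/P(\sigma)\le N$. By Jensen's inequality,
\[
\theta\,\E\Big[\sum_j\xi_j\Bigm|\sigma\Big]\le\frac{e^\epsilon-1}{\epsilon}\;\theta\,\E\Big[\sum_j\mu_j\Bigm|\sigma\Big]+\frac{\theta\ln N}{\epsilon}.
\]
The left side is the contribution of the duplicates to \eqref{eq:sub}. The last term is at most $\epsilon$ by \eqref{eq:par}. We have $\theta\mu_j\le(1-\rho)^{-1}\sum p_ow(\bar o)$, where the sum is over the outcomes that are ordinary at step $j$. This quantity is determined by the plan. So \eqref{eq:markov} and the definition of $y$ give
\[
\theta\,\E\Big[\sum_j\mu_j\Bigm|\sigma\Big]\le\frac1{1-\rho}\sum_ow(\bar o)\,u^*_\sigma(\bar o).
\]
Averaging \eqref{eq:sub} over $\sigma$ now yields
\[
V_\chi\le F(u)+(1+O(\epsilon))\langle\nabla F(u),u^*\rangle+\epsilon .
\]
The inner product is nonnegative and $V_\chi\le1$, so (ii) follows. \qed

\subsection*{Proof of Lemma~\ref{lem:greedy}}
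Every feasible solution has $x_{v,a}\le\kappa\le2$ and $z_{c,o}\le2p_o$. Its intensity $u'$ therefore satisfies $u'_\sigma(o)+u'_\sigma(\bar o)\le4N^2p_o$. By (C1), (C3) and (C6), it also satisfies $\|u'_\sigma\|_1\le N+2n$.

The partial derivatives of $G$ at $o$ and $\bar o$ are means of random variables in $[0,g(o)]$. By Hoeffding's inequality, polynomially many samples estimate all of them, in all iterations, within $\epsilon g(o)/(4N^2|\mathcal A|)$, with probability at least $1-\epsilon$. Since $\sum_op_og(o)\le|\mathcal A|$, the inner product with every feasible intensity is then estimated within $\epsilon$. By Lemma~\ref{lem:basic}(b) and Lemma~\ref{lem:structure}(ii), each iteration satisfies
\[
F(u+u'/J)-F(u)\ \ge\ \frac{e^{-\epsilon}}{J}\big(V_\chi-F(u)-O(\epsilon)\big).
\]
Solving this recurrence from $F(0)=0$, and using $V_\chi\le1$, proves the lemma. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
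For one value of $i$, the scaled instance has $1/2\le M\le1$. Take the setting and the flowchart of Lemma~\ref{lem:structure} for this instance. The average of the $J$ solutions is feasible, and its intensity is the final $u$. By Lemmas~\ref{lem:round}, \ref{lem:structure}(i) and \ref{lem:greedy}, the corresponding candidate has expected value at least $(1-1/e)\OPT-O(\epsilon)$. In the original scale this is $(1-1/e)\OPT-O(\epsilon)M$.

To estimate the value of a candidate, simulate it and add up the expected marginal value of each performed action, given the outcomes before it. This sum is an unbiased estimate and lies in $[0,n\gamma]$. Polynomially many simulations therefore estimate all candidates within $\epsilon\gamma\le\epsilon M$, with probability at least $1-\epsilon$. The final selection loses $O(\epsilon)M$ in expectation.

The number of settings, the number of flowcharts, and their sizes depend only on $m$ and $\epsilon$. All remaining work is bounded by a fixed polynomial in these quantities, the parameters, and the input size. Rescaling $\epsilon$ completes the proof. \qed

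\subsection*{Proof of Theorem~\ref{thm:budget}}
\paragraph{Enlarged budgets.} Scale every $B_i$ to $1$ and put $\xi=\epsilon^3/d$. Whenever an outcome occurs, round each of its costs $c$ independently and without bias to an adjacent multiple $\hat c$ of $\xi$. Discretizations of this kind go back to Bhalgat et al.\ (2011) and Li and Yuan (2013).

The rounded problem with budgets $1+2\epsilon$ is an instance of \textbf{P1}. Its states are the vectors of rounded totals, ordered by coordinate sum, followed by one final state for exits and overflows. Each action is copied for each non-final state. Its outcomes are the original outcomes together with their roundings. The utility of a set is the $g$-value of the originals of its non-overflowing members. The number of states depends only on $d$ and $\epsilon$. A policy that starts with no resources used can imitate one that starts from any other state, so $M$ equals the optimum $\widehat{\OPT}$ of this instance.

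For each resource, the sum of the errors $\hat c-c$ is a martingale. Given $c$, an error has variance at most $\xi\min\{c,\xi\}$, and $\min\{c,\xi\}=\E\min\{\hat c,\xi\}$. Whether the session is limited by the true budgets $1$ or by the rounded budgets $1+2\epsilon$, the total variance is therefore at most $\xi(1+2\epsilon+\xi)\le2\xi$. By the martingale maximal inequality, the probability that some error sum ever exceeds $\epsilon$ in absolute value is at most $2d\xi/\epsilon^2=2\epsilon$. Up to and including the first step at which this happens, all error sums are at most $2\epsilon$ in absolute value. The expected gain after that step is at most the optimum of the problem being played.

Running the true optimal policy in the rounded instance thus shows that $\widehat{\OPT}\ge(1-2\epsilon)\OPT(B)$. Conversely, a policy for the rounded instance can be run with true budgets $1+4\epsilon$, tossing the rounding coins itself, at a loss of at most $2\epsilon\,\widehat{\OPT}$. Applying Theorem~\ref{thm:main} and rescaling $\epsilon$ proves the first claim.

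\paragraph{Exact budgets.} Let $\beta=\epsilon/8$ and $\mu=\beta^3/d$. Call resource $i$ \emph{fine} if all its costs are at most $\mu B_i$. Put $B'_i=(1-\beta)B_i$ for fine resources, and $B'_i=B_i$ for the others.

Simulate an optimal policy for $B$. Perform each of its actions with probability $1-3\beta$, and otherwise sample the outcome privately. Condition on the whole simulated run, and on the action of one of its collected outcomes being performed. In a fine resource, the real cost up to and including this outcome has mean at most $(1-2\beta)B_i$ and variance at most $\mu B_i^2$. By Chebyshev's inequality it exceeds $B'_i$ with probability at most $\beta/d$. So each outcome collected in the simulation is really collected, under the budgets $B'$, with probability at least $(1-3\beta)(1-\beta)\ge1-4\beta$. By submodularity, $\OPT(B')\ge(1-4\beta)\OPT(B)$.

Apply the first claim to $B'$ with accuracy $\epsilon'=\mu/\Gamma\le\beta$. The resulting ratio is at least $1-1/e-5\beta$. A fine resource needs only the budget $(1+\epsilon')B'_i\le B_i$. If a resource with costs in $\{0,\dots,\Gamma\}$ is not fine, then $B_i<\Gamma/\mu$. Its integer budget therefore grows by less than one, which has no effect. \qed

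\subsection*{Proof of Corollary~\ref{cor:apps}}
(a) Use one action for each version of each question. Its outcomes are the possible responses: answer and continue, answer and exit, skip and continue, skip and exit, or exit at once. Answers may be split further by their content. Every outcome costs one unit of a resource with budget $b$.

(b) Use two resources with budgets $b$ and $k$. Every probe costs one unit of the first, and every success costs one unit of the second.

(c) Each class of the partition is a question, and its items are the actions. For a set $\cX$ of outcomes, let $\nu(\cX)$ be the vector of the largest rewards of the items in $\cX$. Then $\nu(\cX\cup\cY)=\nu(\cX)\vee\nu(\cY)$ and $\nu(\cX\cap\cY)\le\nu(\cX)\wedge\nu(\cY)$. Hence a monotone lattice-submodular function of $\nu(\cX)$ is monotone and submodular in $\cX$. Its value at the empty set can be subtracted.

In each case, apply Theorem~\ref{thm:budget}. \qed

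\subsection*{Proof of Theorem~\ref{thm:exact}}
We use the following theorem of Feige et al.\ (2004). Consider set systems on a universe $U$ in which every set has size $|U|/t$. For all constants $c,\beta>0$, it is NP-hard to distinguish the following two cases.
\begin{itemize}
\item Yes: some $t$ sets partition $U$.
\item No: for every $x\le ct$, any $x$ sets cover at most a fraction $1-(1-1/t)^x+\beta$ of $U$.
\end{itemize}
We may assume $t\ge2$, and we take $\beta=4^{-c}/2$. In the No case, any $ct$ or fewer sets then leave at least a fraction $\beta$ uncovered. Suppose that some policy achieves a constant ratio $\alpha>0$. Choose constants $c$ and $h$ with $1/c+(1-\beta)^h<\alpha/4$.

\paragraph{A labeled partial order.} For each word $w$ over $U$ of length at most $h$, define a partial order $\Pi_w$. If $|w|=h$, it is a single element with label $w$. Otherwise it is the series composition of $t$ layers. Each layer is the parallel composition, over all sets $S$ of the system, of the series composition of fresh copies of $\Pi_{wi}$ for $i\in S$. The order $\Pi$ of the empty word has polynomial size $R$.

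In the Yes case, using the partition at every level gives a chain that carries each of the $|U|^h$ labels exactly once.

In the No case, fix a maximal chain, and let $k(w)$ be the number of copies of $\Pi_w$ that it meets. In each such copy the chain selects $t$ sets of size $|U|/t$. So the average of $k(wi)$ over $i\in U$ is $k(w)$. Along the prefixes of a uniformly random word, $k$ is therefore a nonnegative martingale that starts at $1$. It ever exceeds $c$ with probability at most $1/c$. Whenever it is at most $c$, its next value is $0$ with probability at least $\beta$. Hence every chain carries at most a fraction $1/c+(1-\beta)^h<\alpha/4$ of the labels.

\paragraph{The budgeted instance.} A series-parallel order is the intersection of two linear orders: list the parts of a series composition in the same order in both, and the parts of a parallel composition in opposite orders. Let $X_a,Y_a\in\{1,\dots,R\}$ be the two ranks of element $a$.

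Make each label a question, and each element an action of its label. Let both budgets equal $B_0=2^{R+2}$, and let $p=1/(2R)$. Action $a$ has two outcomes.
\begin{itemize}
\item With probability $1-p$, it has value $0$ and cost $(2^{X_a},2^{Y_a})$.
\item With probability $p$, it has value $1$ and cost $(B_0-2^{X_a},\,B_0-2^{Y_a})$.
\end{itemize}
Worthless outcomes alone never exhaust a budget. The valuable outcome of $a$ fits exactly when no valuable outcome has occurred before and all earlier actions precede $a$ in $\Pi$.

Fix the random bits of a policy, and list the actions it performs when all outcomes are worthless. Let $\ell$ be the number of actions in this list that are above all earlier ones in $\Pi$. These actions form a chain with $\ell$ distinct labels. Since $(1-p)^R\ge1/2$, the value of the policy lies between $p\ell/2$ and $p\ell$.

In the No case, $\ell<\alpha|U|^h/4$ always. In the Yes case, $\OPT(B)\ge p|U|^h/2$, so our policy has $\E\ell\ge\alpha|U|^h/2$. As $\ell\le|U|^h$, we get $\ell\ge\alpha|U|^h/4$ with probability at least $\alpha/4$. Computing $\ell$ thus decides an NP-hard problem in randomized polynomial time with one-sided error, and $\mathrm{NP}=\mathrm{RP}$. \qed

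\end{document}
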